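\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A short proof of the phase transition in\\ general order spline regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Gaussian sequence model of length $n$, take as parameter space the free-knot splines of degree $d$ with $d_0$ continuous derivatives and at most $k$ pieces. Shen, Han and Han proved that the minimax rate is $k\log\log(16n/k)$ for $2\le k\le k_0$ and $k\log(en/k)$ for $k>k_0$, where $k_0=\floor{(d+1)/(d-d_0)}+1$. We give a short, self-contained proof of this theorem, including the oracle inequality for least squares, for all $d$ and $d_0$. The cancellation of quadratic forms at the core of the original proof is replaced by a maximum principle, which follows from the mean value theorem by counting signs. As a supplement, we reprove their upper bound $k\log\log(16n/k)$ for $d$-monotone splines and show that it is sharp in every degree.
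\end{abstract}

\section{Introduction}

\subsection{Overview}

Suppose that we observe
\begin{equation}\label{eq:model}
Y_i=(\theta_0)_i+\eps_i,\qquad i=1,\ldots,n,
\end{equation}
with independent $N(0,\sigma^2)$ errors, and fit a spline with free knots to the data. Let $\Theta(d,d_0,k)\subset\R^n$ consist of the sampled splines of degree $d$ with $d_0$ continuous derivatives and at most $k$ pieces (see Section~\ref{sec:spline}). The main theorem of Shen, Han and Han \cite{SHH} states that
\begin{equation}\label{eq:rate}
\inf_{\widetilde\theta}\sup_{\theta\in\Theta(d,d_0,k)}\E_\theta\|\widetilde\theta-\theta\|^2\asymp\sigma^2r_{n,k},
\qquad
r_{n,k}\equiv
\begin{cases}
k\log\log(16n/k),&2\le k\le k_0,\\
k\log(en/k),&k_0<k\le n,
\end{cases}
\end{equation}
where $k_0\equiv\floor{(d+1)/(d-d_0)}+1$, and that least squares satisfies an oracle inequality with this rate. For $d=0$, the rate \eqref{eq:rate} had been found by Gao, Han and Zhang \cite{GHZ}. The upper bound $k\log(en/k)$ belongs to the classical theory of model selection \cite{BM}.

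The hard part is the upper bound for $k\le k_0$. It rests on showing that a spline of unit norm can be large only near the ends of its domain. In \cite{SHH} this is done one polynomial coefficient at a time. Quadratic forms in the coefficients are passed from knot to knot by repeated cancellation, their weights are computed through binomial identities, and an induction over the knots extracts the estimates.

We replace that analysis by the following fact.
\begin{quote}
\emph{If a spline on $[0,1]$ has at most $k_0-2$ pieces, and its derivatives of orders $0,\ldots,d_0$ are bounded by $1$ at both endpoints, then it is bounded by $d_0+1$ everywhere.}
\end{quote}
Indeed, a higher peak would force one sign change in the first derivative, two in the second, and so on, and the derivative of order $d_0+1$ cannot change sign that often. The positions of the knots play no role, and all $d_0$ are treated at once. The rest of the upper bound is summation by parts and a union bound.

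Counting signs of successive derivatives is an old technique in spline theory; see the Budan--Fourier theorems of \cite{Mel,dBS}. With zero boundary data, the fact above reduces to the minimal support property of Curry and Schoenberg \cite{CS}. The stability of the B-spline basis \cite{dB} is a related estimate that is also uniform in the knots. None of these results is needed below, and no result of \cite{SHH} is assumed. Remarks~\ref{rem:compare} and~\ref{rem:shape} list the ideas that we take from \cite{SHH,GHZ}.

Shen, Han and Han also showed that the upper bound $k\log\log(16n/k)$ holds for every $k$ under a $d$-monotonicity constraint. Our tools give a short proof of this as well. We add the matching lower bound for all $d$, which \cite[Remark~3.5]{SHH} leaves open for $d\ge3$.

Sections~\ref{sec:spline} and~\ref{sec:shape} state the results without and with the shape constraint. Section~\ref{sec:max} contains the one probabilistic estimate needed for the upper bounds, which are proved in Sections~\ref{sec:proof} and~\ref{sec:proofshape}. The lower bounds are in the Appendix. The whole proof of \eqref{eq:rate} consists of Sections~\ref{sec:max}, \ref{sec:proof} and Appendix~\ref{app:lower}.

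\subsection{Notation}

For integers $a,b$, the sets of integers in $[a,b]$ and $(a,b]$ are written $[a;b]$ and $(a;b]$. A function is identified with the vector of its values at the integers, and $\|v\|_J^2\equiv\sum_{i\in J}v_i^2$. We put $x_+^\ell\equiv x^\ell\mathbf{1}_{x>0}$, also for $\ell=0$, and $a\wedge b\equiv\min\{a,b\}$. Sign changes of a sequence are counted after its zeros are deleted. The constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ depend on $d$ alone. All proofs take $\sigma=1$; the general case follows by scaling.

\section{General-order spline regression}\label{sec:spline}

Fix integers $d\ge0$ and $d_0\in[-1;d-1]$. A \emph{spline} on $(A,B]$ with integer \emph{knots} $A=n_0<\cdots<n_m=B$ is a function that is a polynomial of degree at most $d$ on each \emph{piece} $(n_{j-1},n_j]$, and whose one-sided derivatives of orders $0,\ldots,d_0$ agree at the inner knots $n_1,\ldots,n_{m-1}$. For $d_0=-1$ the last condition is void. Set
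\begin{align*}
\Theta(d,d_0,k)\equiv\big\{(f(1),\ldots,f(n)):\ &f\text{ is a spline on $(0,n]$ with at most $k$ pieces,}\\
&\text{each of length at least }d+1\big\}.
\end{align*}
This is the class of \cite{SHH}, with the design points $i/n$ dilated to $i$. The restriction $k\le n$ is implicit there and loses nothing, since the class stops growing at $k=\floor{n/(d+1)}$. The boundary $k_0\in[2;d+2]$ is characterized by
\begin{equation}\label{eq:k0}
(k_0-1)(d-d_0)\le d+1<k_0(d-d_0).
\end{equation}
The left inequality will give the fast upper bound, and the right one the slow lower bound.

A least squares estimator (LSE) over a closed set $\Theta\subset\R^n$ is any measurable minimizer of $\|Y-\theta\|$ over $\theta\in\Theta$. The class $\Theta(d,d_0,k)$ is closed, being a finite union of subspaces.

\begin{theorem}[{\cite[Theorem~2.1]{SHH}}]\label{thm:upper}
Let $n\ge d+1$ and $2\le k\le n$, and let $\widehat\theta$ be an LSE over $\Theta(d,d_0,k)$. For every $\delta>0$ there is $C=C(d,\delta)$ such that, for all $\theta_0\in\R^n$,
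\[
\E_{\theta_0}\|\widehat\theta-\theta_0\|^2\le(1+\delta)\inf_{\theta\in\Theta(d,d_0,k)}\|\theta-\theta_0\|^2+C\sigma^2r_{n,k}.
\]
\end{theorem}

\begin{proposition}[{\cite[Proposition~2.2]{SHH}}]\label{prop:lower}
There is $\underline n=\underline n(d)$ such that, for $n\ge\underline n$ and $2\le k\le n$, every estimator $\widetilde\theta$ satisfies
\[
\sup_{\theta\in\Theta(d,d_0,k)}\E_\theta\|\widetilde\theta-\theta\|^2\gtrsim\sigma^2r_{n,k}.
\]
\end{proposition}

Together these give \eqref{eq:rate}. They are proved in Section~\ref{sec:proof} and Appendix~\ref{app:lower}.

\begin{remark}\label{rem:compare}
We keep the outer plan of \cite{SHH}: compare with an oracle, bound each piece in terms of its position in the domain, sum by parts, and pass to dyadic scales. Lemma~\ref{lem:poly} below is essentially their Lemma~E.1. The two-piece family and the dimension count in Appendix~\ref{app:lower} are also theirs, the former going back to \cite{GHZ}. What changes is the central step. Lemmas~\ref{lem:maxprin} and~\ref{lem:key} take the place of Lemmas~5.3, 5.4, 5.6, 5.7, C.1 and E.2--E.7 of \cite{SHH}, and of the accompanying case analysis on the lengths of the pieces. Working with sup norms also makes their weighted law of the iterated logarithm unnecessary.
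\end{remark}

\begin{remark}
The proof of Theorem~\ref{thm:upper} does not use the minimal length $d+1$ of the pieces. Of the errors it uses only independence and $\E e^{\lambda\eps_i}\le e^{\lambda^2\sigma^2/2}$ for $\lambda\in\R$.
\end{remark}

\section{General-order splines with shape constraint}\label{sec:shape}

Take $d_0=d-1$, and call a spline $f$ \emph{$d$-monotone} if the step function $f^{(d)}$ is non-decreasing. Equivalently, $f(x)=p(x)+\sum_jb_j(x-n_j)_+^d$ with $\deg p\le d$ and all $b_j\ge0$. Let $\Theta^*(d,k)$ be the part of $\Theta(d,d-1,k)$ generated by such splines. It is a finite union of polyhedral cones, hence closed.

\begin{theorem}\label{thm:shape}
Let $n\ge d+1$ and $2\le k\le n$, and let $\widehat\theta$ be an LSE over $\Theta^*(d,k)$. For every $\delta>0$ there is $C=C(d,\delta)$ such that, for all $\theta_0\in\R^n$,
\[
\E_{\theta_0}\|\widehat\theta-\theta_0\|^2\le(1+\delta)\inf_{\theta\in\Theta^*(d,k)}\|\theta-\theta_0\|^2+C\sigma^2k\log\log(16n/k).
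\]
If $n\ge\underline n(d)$, then every estimator $\widetilde\theta$ satisfies
\[
\sup_{\theta\in\Theta^*(d,k)}\E_\theta\|\widetilde\theta-\theta\|^2\gtrsim\sigma^2k\log\log(16n/k).
\]
\end{theorem}

\begin{remark}\label{rem:shape}
The upper bound is from \cite[Theorem~3.4]{SHH}. Like that paper and \cite{GHZ}, we take a union bound over the dyadic cells that contain knots. A local inequality, \eqref{eq:local} below, replaces the canonical parametrization and the compactness argument of \cite[Lemmas~6.1 and~6.2]{SHH}. The lower bound is due to \cite{GHZ} for $d=0$ and to \cite{SHH} for $d=1$. The latter paper notes an extension to $d=2$, and obtains $\log\log(16n)$ for general $d$.
\end{remark}

\section{A maximal inequality}\label{sec:max}

For a nonempty interval of integers $K\subset[1;n]$, define
\[
W_K\equiv\max_{(a;b]\subset K}\Big|\sum_{i\in(a;b]}\eps_i\Big|,\qquad Z_K\equiv\frac{W_K^2}{|K|}.
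\]
Every logarithm in the upper bounds comes from the following standard estimate.

\begin{lemma}\label{lem:max}
Let $\pi_1,\ldots,\pi_N$ be deterministic families, each consisting of at most $m$ disjoint intervals. Then
\[
\E\max_{j\le N}\sum_{K\in\pi_j}Z_K\le16(\log N+m\log3).
\]
\end{lemma}

\begin{proof}
Let $S_i$ be the partial sums of the errors, started at the left end of $K$. Then $W_K\le2\max_i|S_i|$. Doob's inequality for $e^{\pm\lambda S_i}$ gives $\Prob(\max_i|S_i|\ge t)\le2e^{-t^2/(2|K|)}$. Hence $\Prob(Z_K>u)\le2e^{-u/8}$, and $\E e^{Z_K/16}\le3$ by integration. The variables $Z_K$ of disjoint intervals are independent, so by Jensen's inequality
\[
\exp\Big(\frac1{16}\E\max_j\sum_{K\in\pi_j}Z_K\Big)\le\sum_j\prod_{K\in\pi_j}\E e^{Z_K/16}\le N3^m.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:proof}

\subsection{Proof outline}

We must bound $\eps\cdot v$, where $v$ is the normalized difference between a candidate and the oracle. An interval $J$ on which $v$ is a polynomial contributes at most a constant times $W_J\max_J|v|$. The bound $\max_J|v|\lesssim|J|^{-1/2}\|v\|_J$ always holds and gives the slow rate. For $k\le k_0$, the maximum principle yields $\max_J|v|\lesssim|K|^{-1/2}$, where $K\supset J$ is an interval of dyadic radius around an oracle knot. There are only $O(\log n)$ such $K$, and Lemma~\ref{lem:max} gives $\log\log n$.

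\subsection{Reduction to complexity width}

\begin{proposition}\label{prop:red}
Let $\widehat\theta$ be an LSE over a closed set $\Theta$, and let the \emph{oracle} $\theta^\circ$ be a point of $\Theta$ nearest to $\theta_0$. Put $R\equiv\sup(\eps\cdot v)^2/\|v\|^2$, the supremum being over nonzero $v\in\Theta-\theta^\circ$. Then, for $\delta>0$,
\[
\|\widehat\theta-\theta_0\|^2\le(1+\delta)\|\theta^\circ-\theta_0\|^2+4(1+\delta^{-1})R.
\]
\end{proposition}

\begin{proof}
Let $x=\|\widehat\theta-\theta_0\|$ and $y=\|\theta^\circ-\theta_0\|$. Expanding $\|Y-\widehat\theta\|^2\le\|Y-\theta^\circ\|^2$ gives $x^2-y^2\le2\eps\cdot(\widehat\theta-\theta^\circ)\le2\sqrt R\,(x+y)$. Thus $x\le y+2\sqrt R$, and the claim follows by squaring.
\end{proof}

\subsection{Groundwork}

\begin{lemma}\label{lem:poly}
Let $p$ be a polynomial of degree at most $d$, and let $J=(a;b]$ have $m\ge1$ points. Then $\max_J|p|\lesssim m^{-1/2}\|p\|_J$. If $m\ge d+1$, then moreover
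\[
\sup_{[a,b]}|p^{(\ell)}|\lesssim m^{-\ell-1/2}\|p\|_J,\qquad\ell\in[0;d].
\]
\end{lemma}

\begin{proof}
The first claim is trivial for $m\le d$, so it suffices to prove the second. Write $p(a+mx)=\sum_{r=0}^dc_rx^r$. Then $\|p\|_J^2/m=c^\top H_mc$, where $(H_m)_{rs}=m^{-1}\sum_{i=1}^m(i/m)^{r+s}$. For $m\ge d+1$ the matrix $H_m$ is positive definite, because a nonzero $p$ has at most $d$ roots. As $m\to\infty$ it tends to the Gram matrix of $1,\ldots,x^d$ in $L^2[0,1]$, which is also positive definite. The least eigenvalue is therefore bounded below uniformly in $m$, so $\|c\|\lesssim m^{-1/2}\|p\|_J$. Now differentiate $\ell$ times.
\end{proof}

\begin{lemma}\label{lem:abel}
If the increments of $v$ on $J=(a;b]$ change sign at most $d$ times, in particular if $v$ is a polynomial of degree at most $d$ on $J$, then
\[
\Big|\sum_{i\in J}\eps_iv_i\Big|\le(2d+3)\,W_J\max_J|v|.
\]
\end{lemma}

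\begin{proof}
With $S_i=\eps_{a+1}+\cdots+\eps_i$, the sum equals $S_bv_b-\sum_{a<i<b}S_i(v_{i+1}-v_i)$. Here $|S_i|\le W_J$, and $v$ consists of at most $d+1$ monotone runs, each of variation at most $2\max_J|v|$.
\end{proof}

\subsection{Key estimates}

\begin{lemma}[Maximum principle]\label{lem:maxprin}
Let $d_0\ge0$. Let $g\in C^{d_0}[0,1]$ be a piecewise polynomial of degree at most $d$ with at most $k_0-2$ pieces and arbitrary real breakpoints. If $|g^{(\ell)}(0)|\le1$ and $|g^{(\ell)}(1)|\le1$ for all $\ell\in[0;d_0]$, then $|g|\le d_0+1$ on $[0,1]$.
\end{lemma}

\begin{proof}
Suppose not. We show by induction on $\ell\in[0;d_0+1]$ that there are $\ell+1$ points of $(0,1)$, none a breakpoint, at which $g^{(\ell)}$ alternates in sign and exceeds $d_0+1-\ell$ in absolute value.

For $\ell=0$ this follows from the supposition and continuity. Assume it for some $\ell\le d_0$. The points cut $[0,1]$ into $\ell+2$ intervals. Since $|g^{(\ell)}|\le1$ at $0$ and at $1$, the increments of $g^{(\ell)}$ over these intervals alternate in sign and exceed $d_0-\ell$ in absolute value. Each increment is the integral of $g^{(\ell+1)}$ over an interval of length at most $1$. So inside each interval there is a point, not a breakpoint, where $g^{(\ell+1)}$ has the sign of the increment and absolute value above $d_0-\ell$. This completes the induction.

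Thus $g^{(d_0+1)}$ alternates in sign at $d_0+2$ points. On each piece it is a polynomial of degree less than $d-d_0$, so a piece contains at most $d-d_0$ of these points. By \eqref{eq:k0},
\[
d_0+2\le(k_0-2)(d-d_0)\le d_0+1,
\]
a contradiction.
\end{proof}

\begin{lemma}\label{lem:key}
Let $g$ be a spline on $(A,B]$ with at most $k_0$ pieces, of any lengths. Let $(a,b]$ be one of them, and put $h=(b-A)\wedge(B-a)$. Then
\[
\max_{(a;b]}|g|\lesssim h^{-1/2}\|g\|_{(A;B]}.
\]
\end{lemma}

\begin{proof}
We may assume $\|g\|_{(A;B]}=1$, and also $h\ge k_0(d+1)$, since otherwise the claim is trivial. Call a piece \emph{long} if its length is at least $h/k_0$. By Lemma~\ref{lem:poly},
\begin{equation}\label{eq:long}
|g^{(\ell)}|\lesssim h^{-\ell-1/2}\quad\text{on every long piece},\qquad\ell\in[0;d].
\end{equation}
If $(a,b]$ is long, we are done. Otherwise there is a long piece on each side of it, because $(A,b]$ and $(a,B]$ both have length at least $h$ and at most $k_0$ pieces. Let $(\alpha,\beta]\supset(a,b]$ be the gap between the nearest long pieces on the two sides. It consists of at most $k_0-2$ pieces, none of them long, so $\beta-\alpha\le h$. Also $k_0\ge3$, which forces $d_0\ge0$.

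By \eqref{eq:long} and continuity at $\alpha$ and $\beta$, the derivatives of orders $0,\ldots,d_0$ of $x\mapsto g(\alpha+(\beta-\alpha)x)$ have absolute value $\lesssim h^{-1/2}$ at $x=0$ and $x=1$. Lemma~\ref{lem:maxprin} gives $|g|\lesssim h^{-1/2}$ on $[\alpha,\beta]$.
\end{proof}

\subsection{Main proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Proposition~\ref{prop:red}, it suffices to show $\E R\lesssim r_{n,k}$. Fix a spline generating $\theta^\circ$; its knots are deterministic. Let $v=\theta-\theta^\circ$ with $\theta\in\Theta(d,d_0,k)$. The knots of $\theta$ and $\theta^\circ$ together define a partition $\pi$ of $[1;n]$ into at most $2k$ intervals, on each of which $v$ is a polynomial. By Lemma~\ref{lem:abel},
\begin{equation}\label{eq:basic}
|\eps\cdot v|\lesssim\sum_{J\in\pi}W_J\max_J|v|.
\end{equation}

\noindent\textbf{(Case $k>k_0$).} Lemma~\ref{lem:poly} and the Cauchy--Schwarz inequality turn \eqref{eq:basic} into
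\[
(\eps\cdot v)^2\lesssim\Big(\sum_{J\in\pi}Z_J^{1/2}\|v\|_J\Big)^2\le\|v\|^2\sum_{J\in\pi}Z_J.
\]
The inner knots of $\theta$ determine $\pi$, so there are at most $\sum_{j\le k}\binom nj\le(en/k)^k$ possible partitions. Lemma~\ref{lem:max} gives $\E R\lesssim k\log(en/k)$.

\medskip
\noindent\textbf{(Case $k\le k_0$).} Let $\mathcal K$ consist of the intervals $(\tau-2^r;\tau+2^r]\cap[1;n]$, where $\tau$ is a knot of $\theta^\circ$ (including $0$ and $n$) and $r\in[0;\ceil{\log_2n}]$. Then $|\mathcal K|\lesssim\log(16n)$.

Take $J=(a;b]\in\pi$. Let $(A,B]$ be the oracle piece containing it, and let $h=(b-A)\wedge(B-a)$. On $(A,B]$ the oracle is a single polynomial, so there $v$ is a spline with at most $k_0$ pieces. Lemma~\ref{lem:key} gives $\max_J|v|\lesssim h^{-1/2}\|v\|$. Moreover $J$ lies in $(A;A+h]$ or in $(B-h;B]$, hence in some $K\in\mathcal K$ with $|K|\le4h$. Thus $W_J\le W_K\le2(hZ_K)^{1/2}$. The powers of $h$ cancel in \eqref{eq:basic}, which has at most $2k_0$ terms, and so $R\lesssim\max_{K\in\mathcal K}Z_K$. By Lemma~\ref{lem:max} with $m=1$, and since $k\le d+2$,
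\[
\E R\lesssim\log\log(16n)\asymp k\log\log(16n/k).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:shape}, upper bound}\label{sec:proofshape}

The argument is that of the case $k>k_0$ above, except that each knot needs to be located only up to a dyadic cell.

\subsection{Groundwork}

For $x\in(A;B]$, put $\rho(x)\equiv(x-A)\wedge(B+1-x)$, and call $\floor{\log_2\rho(x)}$ the \emph{level} of $x$. The \emph{cells} of $(A;B]$ are its maximal subintervals of constant level. There are at most two cells of level $r$, and each has at most $2^{r+1}$ points.

\begin{lemma}\label{lem:cells}
Let $g$ be a $d$-monotone spline on $(A,B]$. Then the increments of $g$ on $(A;B]$ change sign at most $d$ times, and
\[
\sum_{\text{cells }I}|I|\max_Ig^2\lesssim\|g\|_{(A;B]}^2.
\]
\end{lemma}

\begin{proof}
Write $\Delta_ug(x)=g(x+u)-g(x)$ for $u>0$. The function $\Delta_u^dg(x)$ equals $g(x)$ if $d=0$, and $\int_{[0,u]^d}g^{(d)}(x+t_1+\cdots+t_d)\,\mathrm dt$ otherwise. It is therefore non-decreasing, so $\Delta_u^{d+1}g\ge0$ wherever defined. Differencing a sequence lowers its number of sign changes by at most one. Taking $u=1$ gives the first claim.

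Next we show that, for $x\in(A;B]$,
\begin{equation}\label{eq:local}
\rho(x)\,g(x)^2\lesssim\sum_{i:\,|i-x|\le\rho(x)/2}g(i)^2.
\end{equation}
This is trivial if $U\equiv\floor{\rho(x)/(2d+2)}$ is zero. For $u\in[1;U]$, the value $g(x)$ enters the inequalities $\Delta_u^{d+1}g(x)\ge0$ and $\Delta_u^{d+1}g(x-u)\ge0$ with coefficients $(-1)^{d+1}$ and $(-1)^d(d+1)$. These have opposite signs, so $g(x)$ is bounded from both sides:
\[
g(x)^2\lesssim\sum_{j\in[-1;d+1]\setminus\{0\}}g(x+ju)^2.
\]
Summing over $u$ proves \eqref{eq:local}, as each index occurs at most once for each $j$.

Finally, apply \eqref{eq:local} at a maximizer $x$ of $g^2$ in each cell $I$. We have $|I|\le2\rho(x)$, and every $i$ on the right of \eqref{eq:local} has level within $1$ of that of $x$. Hence each $i$ is counted for at most six cells.
\end{proof}

\subsection{Main proof}

\begin{proof}[Proof of Theorem~\ref{thm:shape} (upper bound)]
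Again we bound $\E R$. Divide each oracle piece into its cells. A piece of length $L$ has at most $2\log_2(2+2L)$ cells, so by concavity there are at most $N\equiv\floor{2k\log_2(4n/k)}$ cells in all.

Let $v=\theta-\theta^\circ$ with $\theta\in\Theta^*(d,k)$. On each oracle piece, $v$ is $d$-monotone. Mark the cells that contain an inner knot of $\theta$, and merge adjacent unmarked cells within each oracle piece. The resulting partition $\pi$ has at most $3k$ intervals, and $v$ is a polynomial on each unmarked one. Lemma~\ref{lem:cells} for the marked intervals and Lemma~\ref{lem:poly} for the others give $\sum_{J\in\pi}|J|\max_Jv^2\lesssim\|v\|^2$. Lemma~\ref{lem:abel} applies to every $J\in\pi$, so \eqref{eq:basic} holds. By Cauchy--Schwarz,
\[
(\eps\cdot v)^2\lesssim\|v\|^2\sum_{J\in\pi}Z_J.
\]
The set of marked cells determines $\pi$, so there are at most $(eN/k)^k$ possible partitions. Lemma~\ref{lem:max} gives $\E R\lesssim k\log(eN/k)\lesssim k\log\log(16n/k)$.
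\end{proof}

\appendix

\section{Proof of lower bounds}

Put $D\equiv d+1$, and let $n$ be large in terms of $d$.

\subsection{Lower bound in Section~\ref{sec:spline}}\label{app:lower}

We use the usual reduction to testing in the following form.

\begin{lemma}\label{lem:test}
Let $B_1,\ldots,B_s\subset[1;n]$ be disjoint, and let $M\ge2$. For each $b$, let $u_{b,1},\ldots,u_{b,M}$ be unit vectors supported in $B_b$, at mutual distances at least $\gamma$. Put $\lambda=(\frac12\log M)^{1/2}$. Suppose that, for some $w\in\R^n$, the set $\Theta$ contains $w+\lambda\sum_bu_{b,j_b}$ for all $(j_b)\in[1;M]^s$. Then every estimator satisfies
\[
\sup_{\theta\in\Theta}\E_\theta\|\widetilde\theta-\theta\|^2\gtrsim\gamma^2s\log M.
\]
\end{lemma}

\begin{proof}
Translate so that $w=0$, and draw the $j_b$ independently and uniformly. Fix $b$ and condition on the data outside $B_b$, which are independent of $j_b$ and the data in $B_b$. Let $\psi$ be an index $j$ minimizing $\|\widetilde\theta-\lambda u_{b,j}\|_{B_b}$. If $\psi\ne j_b$, the loss on $B_b$ is at least $\lambda^2\gamma^2/4$.

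Let $P_j$ be the law of the data in $B_b$ given $j_b=j$, and let $P_0$ be the law of pure noise. Then $\int(\mathrm dP_j/\mathrm dP_0)^2\,\mathrm dP_0=e^{\lambda^2}=M^{1/2}$. Two applications of Cauchy--Schwarz give
\[
\frac1M\sum_{j=1}^MP_j(\psi=j)\le M^{-3/4}\sum_{j=1}^MP_0(\psi=j)^{1/2}\le M^{-1/4}\le2^{-1/4}.
\]
So each block contributes at least $(1-2^{-1/4})\lambda^2\gamma^2/4$ to the average risk.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
\textbf{(Case $k\le k_0$).} Let $M=\floor{\log_2(n/D)}-1$, and for $j\in[1;M]$ put $t_j=2^jD$ and $g_j(x)=(x-n+t_j)_+^d$. Since $D\le t_j\le n/2$, all positive multiples of $g_j$ lie in $\Theta^*(d,2)\subset\Theta(d,d_0,k)$. The squared norm of $g_j$ is $\asymp t_j^{2d+1}$. So is its squared norm on $(n-t_j;n-t_j/2]$, where every $g_{j'}$ with $j'<j$ vanishes. The unit vectors $g_j/\|g_j\|$ are therefore at mutual distances $\gtrsim1$. Lemma~\ref{lem:test} with $s=1$ and $w=0$ gives the lower bound $\log M\asymp\log\log(16n)\asymp r_{n,k}$.

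\medskip
\noindent\textbf{(Case $k>k_0$).} By \eqref{eq:k0}, the $k_0(d-d_0)$ polynomials $(x-jD)^\ell$, with $j\in[1;k_0]$ and $\ell\in(d_0;d]$, satisfy a nontrivial relation $\sum c_{j\ell}(x-jD)^\ell=0$. Hence
\[
\phi(x)\equiv\sum_{j,\ell}c_{j\ell}(x-jD)_+^\ell
\]
is a spline with $k_0$ inner knots that vanishes outside $(D,k_0D]$. For the least $j$ with some $c_{j\ell}\ne0$, it is a nonzero polynomial on $(jD,(j+1)D]$. It is thus nonzero at one of the $d+1$ integers there, and we may normalize it to $\|\phi\|=1$.

Let $L=(k_0+1)D$ and $m=\floor{n/L}$. The translates $\phi(\cdot-iL)$, $i\in[0;m-1]$, have disjoint supports, and their inner knots are multiples of $D$ in $[D;n-D]$. Put
\[
s=\floor{(k-1)/k_0}\wedge\floor{m/2},\qquad M=\floor{m/s}.
\]
Then $s\asymp k$, $M\ge2$ and $M\gtrsim n/k$. A linear combination of $s$ translates has at most $sk_0+1\le k$ pieces, so it lies in $\Theta(d,d_0,k)$. Form $s$ disjoint groups of $M$ translates each. Lemma~\ref{lem:test} with $\gamma=\sqrt2$ and $w=0$ gives the lower bound $s\log M\gtrsim k\log(en/k)$.
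\end{proof}

\subsection{Lower bound in Section~\ref{sec:shape}}

\begin{proof}[Proof of Theorem~\ref{thm:shape} (lower bound)]
For $k\le d+2$, the two-piece family above suffices. For $k\ge d+3$, we place a copy of that family in each of about $k$ blocks, and cut each copy off with $d+1$ fixed knots.

By the Vandermonde determinant, the polynomials $(x-iD)^d$, $i\in[0;d]$, form a basis of the polynomials of degree at most $d$. So $(x+t)^d=\sum_ic_i(t)(x-iD)^d$, with $|c_i(t)|\lesssim t^d$ for $t\ge1$. With $t_j=2^jD$ for $j\ge1$, define
\[
\phi_j(x)\equiv(x+t_j)_+^d-\sum_{i=0}^dc_i(t_j)(x-iD)_+^d.
\]
This function vanishes outside $(-t_j,dD]$ and satisfies $|\phi_j|\lesssim t_j^d$, so $\|\phi_j\|^2\lesssim t_j^{2d+1}$. Its squared norm on $(-t_j;-t_j/2]$, where every $\phi_{j'}$ with $j'<j$ vanishes, is $\gtrsim t_j^{2d+1}$. The unit vectors $\phi_j/\|\phi_j\|$ are therefore at mutual distances $\gtrsim1$.

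Let
\[
s=\floor{\frac{k-1}{d+2}}\wedge\floor{\frac{n}{(d+6)D}}\asymp k,
\]
and let $M$ be the largest integer for which $L\equiv(2^M+d+2)D$ satisfies $sL\le n$. Then $M\ge2$ and $2^M\gtrsim n/k$. For $b\in[1;s]$ and $j\in[1;M]$, put
\[
z_b=(b-1)L+(2^M+1)D,\qquad u_{b,j}=\frac{\phi_j(\cdot-z_b)}{\|\phi_j\|},\qquad w(x)=T\sum_{b=1}^s\sum_{i=0}^d(x-z_b-iD)_+^d.
\]
The vector $u_{b,j}$ is supported in $((b-1)L;bL]$. Its coefficient at the moving knot $z_b-t_j$ is positive, and its other knots are knots of $w$. Hence, for $T$ large enough, each of the finitely many signals $w+\lambda\sum_bu_{b,j_b}$ is a non-negative combination of $s(d+2)\le k-1$ functions $(x-\tau)_+^d$, with $\tau$ a multiple of $D$ in $[D;n-D]$. All these signals lie in $\Theta^*(d,k)$, and Lemma~\ref{lem:test} gives the lower bound $s\log M\gtrsim k\log\log(16n/k)$.
\end{proof}

\end{document}
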